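# A Dichotomy for Robust Lot Sizing over Packing Uncertainty Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which uncertainty sets allow the robust uncapacitated lot sizing model, with setups fixed in advance, to be solved exactly in polynomial time. We consider packing polytopes that are given by their inequalities and whose coordinates may be attached to the periods in any order. The answer depends on one invariant, the *coupling number*: the maximum, over all faces, of the number of coordinates that vary on the face minus its dimension.

If this number is bounded on a class of polytopes, the robust problem reduces to polynomially many nominal problems, however many inequalities there are. This holds for every 0–1 problem in which each uncertain parameter affects at most one chosen item. If it is unbounded, no such black-box reduction exists. In that case, for a recursively enumerable class, robust lot sizing itself has no polynomial algorithm unless FPT = W[1]. The lower bounds use the fact that an uncertain parameter can have many possible cost coefficients, as a demand does in lot sizing.

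*Keywords:* lot sizing, robust optimization, polyhedral uncertainty, complexity dichotomy

## 1. Introduction

The choice of an uncertainty set decides both how conservative a robust model is and whether it can be solved. The box of Soyster [17] leads to a single deterministic problem, but protects against all deviations at once. Bertsimas and Sim [2] cut the box with one budget constraint, and showed that the robust counterpart of any 0–1 problem then reduces to linearly many nominal problems. Poss [15] and Omer et al. [14] extended this reduction to a fixed number of constraints besides the bounds. Goerigk and Lendl [8] treated local budgets on a fixed number of groups. For ordered and symmetric objectives, mainly from the viewpoint of approximation, see [4].

On the negative side, robust problems are NP-hard for two scenarios [12], for general polytopes [3], and for unboundedly many local budgets [8]. A recent account of robust complexity is given in [16]. These hardness proofs construct their own uncertainty sets, so they do not tell a modeller whether a *given* family of sets is tractable.

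In this paper we settle that question for packing polytopes, in the setting of Li and Romero Morales [13]. In their lot sizing model the setups are chosen first, the demand is then revealed, and production follows. They enrich the budget with a minimum number of protected periods and a minimum protection level, and raise further refinements, such as forecasts at several levels. It is natural to ask how far such refinements can go before exact solvability is lost.

We attach to each packing polytope $W$ a coupling number $\kappa(W)$, which is at most one for the budget set. For any class of packing polytopes given by their inequalities, we show that a black-box reduction in the style of [2] exists if and only if $\kappa$ is bounded on the class. If the class is recursively enumerable and FPT $\ne$ W[1], the same condition characterizes the polynomial solvability of robust lot sizing.

The converse rests on a feature of the model in [13]. The coefficient of an uncertain demand is not fixed, since it depends on the period that supplies it. We therefore allow several possible coefficients per parameter throughout. We also let an instance attach the coordinates of $W$ to any periods, in any order.

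The form of the result, a dichotomy over arbitrary classes, is borrowed from Grohe's theorem on constraint satisfaction [9]. Our algorithm uses a variant of Shearer's lemma [5], in the way that Grohe and Marx [10] use the original. To our knowledge, the coupling number and the characterization are new.

Section 2 formulates the models and the main theorem. Section 3 derives the geometric properties that lead to the algorithm of Section 4. Section 5 proves the lower bounds and returns to the uncertainty range of [13]. Section 6 concludes.

## 2. Formulations

All data are rational and encoded in binary. A *packing polytope* is a set
$$W=\{w\in\mathbb R^n:\ w\ge0,\ Aw\le b\},$$
where $A\ge 0$ has $M$ rows and no zero column, and $b>0$. Let $\mathbf e_i$ be the $i$th unit vector, and put
$$\sigma(v)=\max_{w\in W}w\cdot v,\qquad u_i=\sigma(\mathbf e_i).$$
We have $\sigma(v)=\sigma(v^+)$, and subadditivity gives
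$$\sigma(v)\le\sigma(z)+\sum_{i=1}^n u_i(v_i-z_i)^+\qquad\text{for all }v,z\in\mathbb R^n. \tag{1}$$

A lot sizing instance has periods $t=1,\dots,T$, with setup costs $f_t\ge0$, unit production costs $p_t>0$, holding costs $h_t\ge0$ and nominal demands $\tilde d_t\ge0$. It also specifies $W$ and distinct periods $t_1,\dots,t_n$. The demand in period $t_i$ is $\tilde d_{t_i}+w_i\hat d_i$, where $0\le \hat d_i\le\tilde d_{t_i}$. The other demands are certain.

Given setups $y\in\{0,1\}^T$ with $y_1=1$, period $t$ is supplied at unit cost
$$\alpha_t(y)=\min\{p_j+h_j+\dots+h_{t-1}:\ j\le t,\ y_j=1\}.$$
The two-stage model of [13], with $W$ as its uncertainty set, is
$$(RULS)\qquad \min_y\ \sum_{t=1}^T\big(f_ty_t+\alpha_t(y)\tilde d_t\big)+\sigma\big(\alpha_{t_1}(y)\hat d_1,\dots,\alpha_{t_n}(y)\hat d_n\big).$$

More generally, let a set $E$ of items be partitioned into $E_0,E_1,\dots,E_n$, and let $m=\max_{i\ge1}|E_i|$. Let $X\subseteq\{0,1\}^E$ be a nonempty set of solutions, each choosing at most one item from each $E_i$ with $i\ge1$. Every item has a cost $c_e$, and every item outside $E_0$ has a coefficient $q_e\ge0$. The robust problem is
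$$(RP)\qquad\min_{x\in X}\ c\cdot x+\sigma(v(x)),\qquad v_i(x)=\sum_{e\in E_i}q_ex_e .$$
Thus $v_i(x)$ belongs to $D_i=\{0\}\cup\{q_e:e\in E_i\}$. The setting of [2] is $m=1$. A *nominal problem* is the minimization of a linear function over $X$. A *black-box algorithm* accesses $X$ only by asking for optimal solutions of nominal problems.

RULS is a special case of RP. Indeed, the ranking of two setups by unit cost does not depend on the later period that they supply. If each period uses the latest of its cheapest open setups, the horizon splits into regeneration intervals. We take $X$ to be the set of all partitions into such intervals, and $E_i$ to be the set of possible suppliers of period $t_i$. Every nominal problem is then a shortest path problem, as in [18].

**Definition 2.1.** For a nonempty face $F$ of $W$, let $J(F)$ be the set of coordinates that are not constant on $F$, and let
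$$\kappa(F)=|J(F)|-\dim F.$$
The *coupling number* of $W$ is $\kappa(W)=\max_F\kappa(F)$.

In words, $\kappa(F)$ counts the independent equations that link the varying coordinates of $F$.

**Theorem 2.2.** *Let $\mathcal W$ be a class of packing polytopes, each given by its inequalities. Consider the following statements.*

*(a) The coupling number is bounded on $\mathcal W$.*

*(b) A polynomial time black-box algorithm solves RP for all $W\in\mathcal W$ and all $X$.*

*(c) RULS with $W\in\mathcal W$ is solvable in polynomial time.*

*Then (a) and (b) are equivalent, and they imply (c). If $\mathcal W$ is recursively enumerable and* FPT $\neq$ W[1], *all three are equivalent.*

## 3. Properties

The normal cone of a face $F$ is
$$C_F=\{v:\ w\cdot v=\sigma(v)\text{ for all }w\in F\}.$$
We use the following standard facts about full-dimensional polytopes [19].

- Each $C_F$ is pointed, and $\sigma$ is linear on it.
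- $C_F$ is generated by the outer normals of the inequalities that are tight on $F$. These are rows of $A$ or vectors $-\mathbf e_i$.
- Faces of normal cones are normal cones, and every vector lies in the relative interior of exactly one normal cone.
- The span of $C_F$ is $(F-F)^\perp$.

It follows that $\mathbf e_i\in\operatorname{span}C_F$ exactly when $i\notin J(F)$. For $C=C_F$, write $J(C)=J(F)$, let $I(C)$ be its complement, and let $\Lambda(C)$ be the projection of $\operatorname{span}C$ onto the coordinates $J(C)$. Then
$$\operatorname{span}C=\mathbb R^{I(C)}\oplus\Lambda(C),\qquad \dim\Lambda(C)=\kappa(F). \tag{2}$$

In particular, if at most $k$ inequalities other than bounds are tight at any point, then $\kappa(W)\le k$. The converse fails. For $n\ge2$, the polytope
$$\Big\{w\in[0,1]^n:\ \sum_i\max\{w_i,\,2w_i-\tfrac12\}\le \tfrac n2\Big\}$$
has $2^n-2$ facets through the centre of the cube. Its coupling number is one, because every summand is affine on a face where the sum equals $n/2$. An algorithm for bounded $\kappa$ therefore cannot simply guess a few binding constraints.

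In this section and the next, we assume that $\kappa(W)\le k$, where $k\ge1$. We put $L=M+n+m$ and omit factors polynomial in the input length from running times.

We call a normal cone *reduced* if it contains none of the vectors $\pm\mathbf e_i$. A reduced cone is generated by rows of $A$, so it lies in $\mathbb R^n_+$. Its faces are also reduced. The first lemma shows that reduced cones have few different spans.

**Lemma 3.1.** *In time $L^{O(k)}$ one can construct a list $\mathcal S$ of pairs $(J,\Lambda)$, with $\Lambda\subseteq\mathbb R^J$ a subspace of dimension at most $k$, that contains $(J(C),\Lambda(C))$ for every reduced cone $C$.*

*Proof.* Let $C$ be reduced, with $I=I(C)$ and $J=J(C)$. Start at a relative interior point of $C$, and increase all coordinates in $I$ slightly, staying in $C$.

Now repeat the following step. Let $G$ be the face of $C$ that has the current point in its relative interior. If there is an index $i\in I(G)\subseteq I$, move in direction $\mathbf e_i$ to the relative boundary of $G$. This boundary is reached, since $\mathbf e_i\notin G$.

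Each step lowers $\dim G$, so we stop at a point $a^+$ whose face has $I(G)=\emptyset$. By (2), this face has dimension at most $k$. Hence $a^+$ lies in the span of at most $k$ rows of $A$. Decreasing coordinates instead gives a point $a^-$ with the same property.

The vector $a^+-a^-$ is positive on $I$ and zero on $J$. It lies in a space $V$ spanned by at most $2k$ rows. Choose $J_0\subseteq J$, with $|J_0|\le2k$, whose coordinate functionals on $V$ span those of $J$. Then
$$J=\{j:\ v_j=0\text{ for every }v\in V\text{ that vanishes on }J_0\}.$$
So $J$ is determined by at most $2k$ rows and $2k$ indices. By (2), $\Lambda(C)$ is spanned by the restrictions to $J$ of at most $k$ rows. We enumerate all these choices. □

The second lemma shows that (1) is always tight at a highly constrained point of a reduced cone.

**Lemma 3.2.** *For every $v\in\mathbb R^n$, there are a reduced cone $C$ and a point $z$ in its relative interior such that*

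*(i) inequality (1) holds with equality;*

*(ii) $z_i=v_i$ for all $i\in I(C)$;*

*(iii) for some set of at most $k$ coordinates in $J(C)$, the restriction of $z$ to $J(C)$ is the only point of $\Lambda(C)$ that agrees with $v$ on that set.*

*Proof.* The right-hand side of (1) is
$$\Psi(z)=\sigma(z)+\sum_i\sigma\big((v_i-z_i)\mathbf e_i\big).$$
Its minimum is $\sigma(v)$, attained at $z=v$. For a minimizer $z$, let $C$ be the normal cone that has $z$ in its relative interior, and let $Z=\{i:z_i=v_i\}$. Choose $z$ with $\dim C$ smallest and, subject to this, with $|Z|$ largest. Statement (i) holds.

Suppose that $C$ contains a vector $g=\pm\mathbf e_i$. Move from $z$ to $z-tg$, with $t>0$, inside $C$. The first term of $\Psi$ falls by $t\sigma(g)$, and the sum rises by at most $t\sigma(g)$. As $C$ is pointed, we reach a minimizer on its relative boundary, which is a contradiction. So $C$ is reduced.

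Next, suppose that a nonzero $g\in\operatorname{span}C$ vanishes on $Z$. Consider the closed interval of values $t$ for which $z+tg\in C$ and no coordinate of $v-z-tg$ has the opposite sign to that of $v-z$. It has $0$ in its interior. On this interval $\Psi(z+tg)$ is affine, and hence constant. Since $C$ contains no line, the interval has an endpoint. There, either the cone is smaller or $Z$ is larger, which is again a contradiction.

Thus no nonzero vector of $\operatorname{span}C$ vanishes on $Z$. By (2), we have $I(C)\subseteq Z$, and the coordinates in $Z\cap J(C)$ determine the points of $\Lambda(C)$. Some $\dim\Lambda(C)\le k$ of them already do so. □

## 4. The solution approach

Lemmas 3.1 and 3.2 allow us to enumerate $z$ on $J(C)$. On $I(C)$ there may be too many choices. We will cover them by polynomially many boxes on which $\sigma$ is linear. The main tool is a version of Shearer's lemma in which the covering sets may depend on the object being counted.

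A *pattern* is a partial map from positions $\{1,\dots,N\}$ to a finite alphabet. Fix a list of $K\ge1$ patterns and a rational $\delta\in(0,1]$. A word of length $N$ is *$\delta$-covered* if there is a probability distribution on the listed patterns that agree with it, under which every position belongs to the domain with probability at least $\delta$.

**Lemma 4.1.** *There are at most $K^{1/\delta}$ words that are $\delta$-covered. They can be listed in time polynomial in $K^{1/\delta}$ and the input length.*

*Proof.* Let $\mathcal X\ne\emptyset$ be the set of these words, and let $\xi$ be uniform on $\mathcal X$. For $x\in\mathcal X$, put
$$\rho_i(x)=1/\Pr(\xi_i=x_i\mid \xi_1=x_1,\dots,\xi_{i-1}=x_{i-1}).$$
Then $\rho_i(x)\ge1$ and $\prod_i\rho_i(x)=|\mathcal X|$. For a pattern $P$, let
$$Y_P(x)=\prod_{i\in\operatorname{dom}P}\mathbf 1[x_i=P_i]\,\rho_i(x).$$
Given the earlier letters, each factor of $Y_P(\xi)$ has conditional expectation at most one. Hence $\mathbb E\,Y_P(\xi)\le1$.

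For fixed $x\in\mathcal X$, average $\log Y_P(x)$ over the distribution that covers $x$. The result is at least $\delta\log|\mathcal X|$, so $\sum_PY_P(x)\ge|\mathcal X|^\delta$. Taking expectations gives $K\ge|\mathcal X|^\delta$.

A prefix of a $\delta$-covered word is $\delta$-covered by the truncated patterns, so the same bound applies at every length. We list the words by extending prefixes one letter at a time, testing each extension by linear programming. □

**Lemma 4.2.** *Given $I\subseteq\{1,\dots,n\}$ with complement $J$, one can list in time $L^{O(k2^k)}$ a family of boxes in $\mathbb R^I$ with the following property. If $C$ is reduced, $I(C)=I$, and $z\in C$ has $z_i\in D_i$ for all $i\in I$, then some listed box $B$ satisfies*
$$z\in B\times\{z_J\}\subseteq C.$$

*Proof.* We encode a box by the word of its endpoints. The positions are $(i,-)$ and $(i,+)$ for $i\in I$.

*The patterns.* Take a multiset of at most $(2n)^{k+1}$ sign vectors $s\in\{-,+\}^n$ under which any $k+1$ coordinates are independent and uniform. It is obtained by evaluating all polynomials of degree at most $k$ over a field of characteristic two, with between $n$ and $2n$ elements, and keeping one bit of each value [11].

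For each $(J',\Lambda')\in\mathcal S$, divide $\Lambda'$ into cells according to whether $v_i$ is below, equal to or above each element of $D_i$, for $i\in J'$. Since $\dim\Lambda'\le k$, there are at most $(2n(m+1)+1)^k$ cells. They can be listed by linear programming, adding one hyperplane at a time.

A sign vector $s$ and a cell define a pattern with domain $\{(i,s_i):i\in I\cap J'\}$. For any $v$ in the cell, the letter at $(i,s_i)$ is $v_i$ rounded down to $D_i$ if $s_i=+$, and rounded up to $D_i$ if $s_i=-$. We discard a pattern if one of its letters is undefined. This gives $L^{O(k)}$ patterns. Using Lemma 4.1, we list all nonempty boxes whose words are $2^{-(k+1)}$-covered.

*A suitable box.* Consider the boxes $[a^-,a^+]\subseteq\mathbb R^I$ with
$$z\in[a^-,a^+]\times\{z_J\}\subseteq C.$$
Their endpoints form a nonempty compact set, because $C$ contains no vector $\pm\mathbf e_i$. Choose such a box maximizing $\sum_i(a_i^+-a_i^-)$. Round its endpoints inwards to the sets $D_i$, and call the result $B$. Since $z_i\in D_i$, we still have $z\in B\times\{z_J\}\subseteq C$. It remains to show that $B$ is listed.

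Draw a random sign vector $s$. Let $a^s$ be the corner with coordinates $a_i^{s_i}$ on $I$ and $z_j$ on $J$. Let $G$ be the face of $C$ that has $a^s$ in its relative interior. As $G$ is reduced, $(J(G),\Lambda(G))\in\mathcal S$. The vector $s$ and the cell containing the restriction of $a^s$ to $J(G)$ define a pattern that agrees with the word of $B$.

We bound the probability that this pattern has $(i,+)$ in its domain. The case $(i,-)$ is symmetric. Write $C=C_F$ and fix a vertex of $F$. Then $C$ consists of the vectors $v\in\operatorname{span}C$ that satisfy $g\cdot v\le0$ for the directions $g$ of all edges of $W$ leaving that vertex. Definition 2.1, applied to an edge, shows that each such $g$ has at most $k+1$ nonzero entries.

The endpoint $a_i^+$ cannot be increased, although $\mathbf e_i\in\operatorname{span}C$. Hence there is such a $g$ with $g_i>0$ for which the maximum of $g\cdot v$ over $[a^-,a^+]\times\{z_J\}$ is zero. With probability at least $2^{-(k+1)}$, the vector $s$ agrees with the signs of $g$ on its support. In that event $s_i=+$ and $g\cdot a^s=0$. Then $G\subseteq g^\perp$, so $\mathbf e_i\notin\operatorname{span}G$ and $i\in J(G)$. Therefore $(i,+)$ is in the domain. □

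**Theorem 4.3.** *Let $W$ be a packing polytope given by $M$ inequalities, with $\kappa(W)\le k$ and $k\ge1$. Then RP can be solved with $L^{O(k2^k)}$ nominal problems and $L^{O(k2^k)}$ additional time. If $m=1$, both exponents are $O(k)$. For a Minkowski sum of $r$ such polytopes, given by its summands, the exponents are multiplied by $r$.*

*Proof.* We enumerate three choices:

1. a pair $(J,\Lambda)\in\mathcal S$;
2. a point $z_J\in\Lambda$ that is determined by fixing at most $k$ coordinates $i$ to values in $D_i$;
3. a box $B$ from Lemma 4.2 for the complement $I$ of $J$.

Write $B\times\{z_J\}=[a^-,a^+]$. Let $w\in W$ maximize the inner product with the centre of this box. Let $\operatorname{pr}_i(t)$ be the point of $[a_i^-,a_i^+]$ nearest to $t$, and define
$$\psi_i(t)=w_i\operatorname{pr}_i(t)+u_i\big(t-\operatorname{pr}_i(t)\big)^+ .$$
We minimize $c\cdot x+\sum_i\psi_i(v_i(x))$ over $X$. Up to a constant, this is the nominal problem in which $e\in E_i$, $i\ge1$, costs $c_e+\psi_i(q_e)-\psi_i(0)\ge c_e$. We evaluate the robust cost of each resulting solution by linear programming, and return the best one.

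Let $x^*$ be optimal, and apply Lemma 3.2 to $v=v(x^*)$. By Lemmas 3.1 and 4.2, one of the enumerated boxes contains the resulting point $z$, lies in $C$, and has $J=J(C)$. On this box, the function $v'\mapsto\sigma(v')-w\cdot v'$ is affine and nonnegative. It vanishes at the centre, and hence on the whole box. Inequality (1) now gives
$$\sigma(v')\le\sum_i\psi_i(v_i')\qquad\text{for all }v'.$$
By Lemma 3.2(ii), the projection of $v$ onto the box is $z$. By Lemma 3.2(i), equality therefore holds at $v'=v$. The solution of this nominal problem thus has robust cost at most that of $x^*$.

Suppose that $m=1$. The point $z$ is in the relative interior of $C\subseteq\mathbb R^n_+$, so $z_i>0$ for $i\in I(C)$. Then $z_i$ is the only positive element of $D_i$, and we can take $B=\{z_I\}$ without Lemma 4.2.

Finally, support functions add under Minkowski sums. For a sum, we enumerate one box per summand and add the functions $\psi_i$. □

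## 5. Lower bounds

In each argument of this section, a single polytope is held fixed while the rest of the instance grows. We first show that any face can be used to enforce a system of linear equations.

**Lemma 5.1.** *Let $F$ be a face of $W$ and let $S=\operatorname{span}C_F$. One can compute $v^\circ\in\mathbb Z^n$, $w^\circ\in F$ and an integer $Q\ge1$ with the following property. For every integer $Y\ge1$ and every $\ell\in\mathbb Z^n$ with $\|\ell\|_\infty\le Y$, the vector $v=Yv^\circ+\ell$ satisfies*
$$\sigma(v^+)-w^\circ\cdot v\ \begin{cases}=0&\text{if }\ell\in S,\\ \ge1/Q&\text{otherwise.}\end{cases}$$

*Proof.* Let $w^\circ$ be the average of the vertices of $F$. Then $\sigma(v)-w^\circ\cdot v\ge0$, with equality exactly when $v\in C_F$. Take an integer vector $v^\circ$ in the relative interior of $C_F$, scaled so that $v^\circ+\ell\in C_F$ for all $\ell\in S$ with $\|\ell\|_\infty\le1$. Then $v\in C_F$ if and only if $\ell\in S$. Let $Q$ be a common denominator of $w^\circ$ and the vertices of $W$. □

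We apply the lemma to solutions that choose exactly one item from each of $E_1,\dots,E_n$, where the items carry integer *labels* $\ell_e\in[-Y,Y]$. For $e\in E_i$ we set
$$q_e=(Yv_i^\circ+\ell_e)^+,\qquad c_e=-w_i^\circ(Yv_i^\circ+\ell_e). \tag{3}$$
A solution then costs zero if its label vector lies in $S$, and at least $1/Q$ otherwise. Adding one constant to all item costs makes them nonnegative, if desired.

### 5.1. Black-box algorithms

**Theorem 5.2.** *For every packing polytope $W$ with $\kappa=\kappa(W)\ge1$, there is an integer $H$ with the following property. For every $N\ge1$, a black-box algorithm that solves each instance of RP over $W$ with $m=2HN+1$, with probability at least $1/2$, needs at least $N^\kappa/2-1$ nominal problems in the worst case. For fixed $W$, the hard instances have numbers of $O(\log N)$ bits.*

*Proof.* Take a face $F$ with $\kappa(F)=\kappa$. Let $\lambda^1,\dots,\lambda^\kappa$ be an integer basis of $\Lambda(C_F)$, extended by zeros, and let $H=\sum_j\|\lambda^j\|_\infty$. Each $E_i$ has one item for each integer label in $[-HN,HN]$, with data (3). We identify solutions with their label vectors. Let $X_0$ be the set of label vectors outside $S$, and let
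$$U=\Big\{\sum_j\xi_j\lambda^j:\ \xi\in\{1,\dots,N\}^\kappa\Big\}\subseteq S.$$
For $\ell\in U$, the unique optimal solution over $X_\ell=X_0\cup\{\ell\}$ is $\ell$.

Two distinct members of $U$ differ in a coordinate $j\in J(F)$. As $\mathbf e_j\notin S$, exchanging that coordinate produces two members of $X_0$. They have the same total cost as the original pair in every nominal problem. Hence, in any nominal problem, at most one member of $U$ is strictly cheaper than all of $X_0$.

Let the oracle for $X_\ell$ return a fixed minimizer over $X_0$ unless $\ell$ is strictly cheaper. Run a deterministic algorithm with at most $\nu$ calls on the answers for $X_0$. For all but at most $\nu$ members $\ell\in U$, this is also its run on $X_\ell$. It is therefore correct for at most $\nu+1$ members of $U$. Averaging over the random choices of the algorithm gives $\nu+1\ge|U|/2$. □

### 5.2. The lot sizing model

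In *Multicoloured Clique*, a graph has $r\ge3$ parts, each with vertices numbered $0,\dots,N-1$. We ask for a clique with one vertex in each part. Unless FPT = W[1], this cannot be decided in time $f(r)N^{O(1)}$ for any computable $f$ [7].

A *layered graph* for $W$ has a source, a sink and $n$ consecutive layers of arcs, with parallel arcs allowed. The layers are assigned bijectively to the coordinates of $W$, in any order. A source–sink path uses one arc of each layer.

**Lemma 5.3.** *Let $K=r(r-1)$ and suppose that $\kappa(W)\ge K\cdot K!\,(2K)^K$. One can compute a face $F$ of $W$ with the following property. Every Multicoloured Clique instance with $r$ parts can be transformed, in time $f(W)N^{O(1)}$ with $f$ computable, into a layered graph with integer labels. This graph has a source–sink path with label vector in $S=\operatorname{span}C_F$ if and only if the clique exists.*

*Proof.* We scale all edge directions of $W$ to be integral, and distinguish two cases.

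*Case 1: some edge $F$ has a direction $g$ with at least $K$ nonzero entries.* Here $S=g^\perp$, and we use the familiar encoding of cliques as sums (compare [1]). Number the ordered pairs of distinct parts by $\nu(a,b)\in\{0,\dots,K-1\}$, and form the following lists.

- For each part $a$, list $\xi\sum_{b\ne a}N^{\nu(a,b)}$ for every vertex $\xi$ of that part.
- For each pair $a<b$, list $-\xi N^{\nu(a,b)}-\xi'N^{\nu(b,a)}$ for all adjacent $\xi$ in part $a$ and $\xi'$ in part $b$.

By uniqueness of base-$N$ expansions, one number from each list can be chosen with sum zero exactly when the clique exists.

There are $r+\binom r2\le K$ lists. Assign them to distinct coordinates $i$ in the support of $g$. Let $\Pi$ be the product of the nonzero entries of $g$. Layer $i$ has one parallel arc for each number in its list, labelled with that number times $\Pi/g_i$. Every other layer has a single arc, labelled zero.

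*Case 2: every edge direction has fewer than $K$ nonzero entries.* Take $F$ with $\kappa(F)=\kappa(W)$. By (2), there are $\kappa(F)$ coordinates in $J(F)$ that are linearly independent as functionals on $S$. For each such coordinate $i$, choose a direction $g^i$ of an edge of $F$ with $g^i_i\ne0$.

A given support occurs for fewer than $K$ indices $i$, so there are at least $K!\,(2K)^K$ distinct supports. We keep one index for each. The sunflower lemma [6] states that, among more than $K!\,(t-1)^K$ distinct sets of size at most $K$, there are $t$ whose pairwise intersections all coincide. We obtain $2K$ supports with a common pairwise intersection $Z$, where $|Z|<K$.

Let $S_0=\{\ell\in S:\ell_Z=0\}$. It has codimension less than $K$ in $S$, so at least $K$ of the $2K$ chosen coordinates remain independent on $S_0$. Select $K$ independent ones, and note that none of them lies in $Z$. Index them as $i(a,b)$ by the ordered pairs of distinct parts, and put
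$$g^{ab}=g^{i(a,b)},\qquad R_{ab}=\operatorname{supp}g^{ab}\setminus\big(Z\cup\{i(a,b)\}\big).$$
By independence, there are an integer $H\ge1$ and integer vectors $\lambda^{ab}\in S_0$ such that $\lambda^{ab}$ equals $H$ at $i(a,b)$ and zero at the other selected coordinates. Let $Y=N\sum_{a\ne b}\|\lambda^{ab}\|_\infty$.

Consider the integer vectors $\ell$ with $\|\ell\|_\infty\le Y$ that satisfy the following conditions.

1. $\ell_Z=0$.
2. For each part $a$, there is a vertex $\xi_a$ with $\ell_{i(a,b)}=H\xi_a$ for all $b\ne a$.
3. For each $a<b$, there are adjacent $\xi$ in part $a$ and $\xi'$ in part $b$ with
$$\sum_{j\in R_{ab}}g_j^{ab}\ell_j=-g^{ab}_{i(a,b)}H\xi,\qquad \sum_{j\in R_{ba}}g_j^{ba}\ell_j=-g^{ba}_{i(b,a)}H\xi' .$$

The individual conditions involve pairwise disjoint sets of coordinates. Order the layers so that each set is consecutive. A node then needs to remember only one vertex $\xi_a$ or two partial sums. For fixed $W$, these vectors are therefore exactly the label vectors of a layered graph with $O(N^3)$ arcs.

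If such a vector lies in $S$, the equations $g^{ab}\cdot\ell=0$ and $g^{ba}\cdot\ell=0$ force $\xi=\xi_a$ and $\xi'=\xi_b$ in condition 3. The vertices $\xi_a$ then form a clique. Conversely, a clique $(\xi_a)$ gives the vector $\ell=\sum_{a\ne b}\xi_a\lambda^{ab}\in S_0$, which satisfies all the conditions. □

We next show that lot sizing can imitate any layered graph. The unit cost of a setup records the current arc, and its position in time records the preceding arc.

**Lemma 5.4.** *Let $X\ne\emptyset$ be the set of source–sink paths of a layered graph with costs $c_e$ and coefficients $q_e\ge0$, and let $\gamma>0$. In polynomial time one can construct an RULS instance with the same $W$ and zero holding costs, whose optimal value, minus a known constant, is within $\gamma$ of that of RP.*

*Proof.* Number the coordinates in the order of the layers. Change each coefficient by at most $\gamma/\sum_iu_i$, so that all coefficients become positive and distinct. By (1), this changes the cost of a path by at most $\gamma$. We reproduce the perturbed instance exactly.

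*Prices.* Take an integer $R>\max q_e/\min q_e$. An arc $e$ in layer $i$ receives the price $\pi(e)=q_eR^{-i}$. Add a layer $0$ with a single arc, which enters the source and has price $\pi_0=\max q_e$. All prices are distinct, and those of layer $i$ lie below those of layer $i-1$.

Let $\theta_i$ be the midpoint between the highest price of layer $i$ and the lowest price of layer $i-1$. Let $\zeta$ be half the least difference between two prices. Within a layer, list the arcs as $e_1,\dots,e_P$ by decreasing price, and define
$$\tau_t=\tfrac12\big(\pi(e_t)+\pi(e_{t+1})\big),\qquad \mu(e_l)=\sum_{t<l}\big(\pi(e_l)-\tau_t\big).$$
In the last layer we set $\mu=0$ instead.

*Periods.* The horizon consists of an initial period without demand, followed by blocks $1,\dots,n$. In block $i$, the symbols $P$, $e_j$ and $\tau_t$ refer to layer $i-1$. The block has $P$ windows. Consecutive windows are separated by one period with certain demand $\Delta$. The block ends with period $t_i$, which has $\tilde d_{t_i}=\Omega$ and $\hat d_i=R^i$. The numbers $\Delta$ and $\Omega$ are chosen below.

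Window $j$ contains one *candidate* period for each arc $e'$ of layer $i$ that can follow $e_j$. This period has no demand, unit production cost $\pi(e')$, and setup cost
$$\Omega\big(\theta_i-\pi(e')\big)+c_{e'}-\Delta\Big((P-j)\pi(e')+\sum_{t<j}\tau_t+\mu(e')\Big).$$
All periods other than candidates have setup cost zero and unit production cost $\pi_0$.

*One setup per block.* The terms of block $i$ that carry the factor $\Omega$ add up to
$$\Omega\Big(\alpha_{t_i}(y)+\sum_{\text{open candidates}}\big(\theta_i-\pi(e')\big)\Big).$$
This equals $\Omega\theta_i$ if exactly one candidate of the block is open. Otherwise it is at least $\Omega(\theta_i+\zeta)$. All other terms of the objective are bounded independently of $\Omega$.

Given $\Delta$, choose $\Omega$ so that $\Omega\zeta$ exceeds twice a bound on the absolute value of their sum. We also require that all setup costs are nonnegative and that $\Omega\ge R^n$. Every optimal plan then opens exactly one candidate per block.

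*Consistency of consecutive blocks.* Such a plan selects one arc $e'$ in every layer. Suppose that it selects $e_l$ in layer $i-1$ and uses window $j$ of block $i$. The certain demands of that block cost
$$\Delta\big((j-1)\pi(e_l)+(P-j)\pi(e')\big),$$
and the coefficient of $w_i$ is $\pi(e')R^i=q_{e'}$.

Summing over the blocks, the cost of the plan is $\Omega\sum_i\theta_i$, plus the RP objective of the selected arcs, plus one penalty
$$\Delta\Big(\sum_{t<j}\big(\pi(e_l)-\tau_t\big)-\mu(e_l)\Big)$$
for each block. The summands are at most $-\zeta$ for $t<l$, and at least $\zeta$ for $t\ge l$. So the penalty is zero if $j=l$, and at least $\Delta\zeta$ otherwise.

Choose $\Delta$ so that $\Delta\zeta>2\sum_e|c_e|+\pi_0\sum_iu_i$. Optimal plans then have no penalty, and the plans without penalty correspond to the source–sink paths. Both $\Delta$ and $\Omega$ can be taken of polynomial encoding length. □

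*Proof of Theorem 2.2.* Theorem 4.3 shows that (a) implies (b). Section 2 shows that (b) implies (c).

Now suppose that $\kappa$ is unbounded on $\mathcal W$. For fixed $W$, the instances of Theorem 5.2 have length $O(N\log N)$ and require $\Omega(N^{\kappa(W)})$ calls. No single polynomial bounds this for all $W\in\mathcal W$, so (b) fails.

Suppose in addition that $\mathcal W$ is recursively enumerable and that (c) holds. Given a Multicoloured Clique instance with $r$ parts, enumerate $\mathcal W$ until a polytope satisfying the hypothesis of Lemma 5.3 appears. The coupling number is computable by listing the faces, so this takes time depending only on $r$.

Construct the layered graph of Lemma 5.3, and answer no if it has no source–sink path. Otherwise give it the data (3), and apply Lemma 5.4 with $\gamma=1/(3Q)$. The optimal value of the resulting RULS instance tells us whether the clique exists. The total time is $f(r)N^{O(1)}$ for a computable $f$, and so FPT = W[1]. □

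### 5.3. The uncertainty range

The sets of [13] are naturally described by deviation levels rather than by inequalities. A *profile* is a nonzero vector with $\omega_1\ge\dots\ge\omega_n\ge0$. It describes an adversary who may assign these levels to the uncertain demands in any order. The corresponding packing polytope $W(\omega)$ consists of the nonnegative vectors dominated by a convex combination of permutations of $\omega$.

**Corollary 5.5.** *Theorem 2.2 also holds for classes of polytopes $W(\omega)$ given by their profiles. In this case, (a) holds if and only if the number of distinct positive levels is bounded.*

*Proof.* Let $\omega$ have $r$ distinct positive levels, and put $\omega_{n+1}=0$. For $v\ge0$,
$$\sigma(v)=\sum_j(\omega_j-\omega_{j+1})\operatorname{Top}_j(v),$$
where $\operatorname{Top}_j(v)$ is the sum of the $j$ largest entries. Hence $W(\omega)$ is a Minkowski sum of $r$ scaled budget polytopes. If $r$ is bounded, Theorem 4.3 gives (b). This direction also follows by applying the threshold argument of [2] to each summand.

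Conversely, there are $\lfloor r/2\rfloor$ disjoint pairs $\{j,j+1\}$ with $\omega_j>\omega_{j+1}$. Take a positive nonincreasing vector whose only ties are at these pairs. The face that it exposes is a product of $\lfloor r/2\rfloor$ segments, each varying two coordinates. Thus $\kappa(W(\omega))\ge\lfloor r/2\rfloor$, and (a) implies that $r$ is bounded.

The lower bound arguments hold $W$ fixed, so they do not depend on its encoding. In particular, (b) still implies (a). □

For $\beta\Theta\le\Gamma^d\le\Theta\le n$, Lemmas 3.1 and 3.2 of [13] show that the worst case in the uncertainty range model is a permutation of one profile with at most three positive levels. That model is therefore polynomially solvable.

We do not rely on the recursion in Section 4 of [13] for this conclusion. That recursion lets the earlier setups depend on the budget spent later, and so can return less than the min–max value. For example, take
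$$p=(4,2,1),\quad f=(0,6,0),\quad h=0,\quad \tilde d=(2,2,6),\quad\hat d=(1,2,6),$$
with one fully deviating period. The best plans cost $30$, whether or not period 2 has a setup. The recursion gives at most $\max\{22+6,\,16+12\}=28$.

## 6. Conclusion

For packing polytopes given by their inequalities, a bounded coupling number is necessary and sufficient for a polynomial black-box reduction of RP to its nominal problem. For recursively enumerable classes, and assuming FPT $\ne$ W[1], it is also necessary and sufficient for solving robust lot sizing in polynomial time. Under these assumptions, a class that is tractable for lot sizing is tractable for every problem of the form RP with a polynomial nominal algorithm.

Three questions remain open. The first is the exact exponent of the number of nominal problems, which lies between $\kappa$ and $O(\kappa2^\kappa)$. The second concerns restricted instances. Our converse uses many coefficients per parameter and a free assignment of coordinates to periods, and more classes can be tractable when $m=1$ or when the order of the coordinates is prescribed. The third is whether the algorithm extends to polytopes of bounded coupling number that are given by compact extended formulations.
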